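\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\DP}{{}^{C}_{\,0}\mathcal{D}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\du}{\mathrm{d}}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large An elementary derivation of the stability region\\[1mm]
for linear systems with Prabhakar derivatives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{6mm}

\noindent\textbf{Abstract.}
The stability region of a linear system with the Prabhakar derivative is the set of
$\lambda\in\Cset$ for which $s^{\beta-\alpha\gamma}(s^\alpha-\omega)^\gamma=\lambda$ has no
root with $\Re(s)\ge0$. For $\omega<0$, $0<\alpha\le1$ and $0<\alpha\gamma\le\beta\le1$,
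Garrappa and Kaslik determined this set by means of Rouch\'e's theorem and a transversality
computation. We give a short proof of their theorem, in the same range of parameters, which
needs neither complex function theory nor differentiation. It also shows that there is at
most one root with $\Re(s)\ge0$. A closed-form test for membership of the region follows.

\medskip
\noindent\textbf{Keywords:} Prabhakar derivative; characteristic equation; stability region;
level curves.

\section{Introduction}

The three-parameter Mittag-Leffler function goes back to Prabhakar \cite{Prabhakar}, who used
it as the kernel of an integral equation. The associated derivative of Caputo type
\cite{DOvidioPolito,GGPT} is now a common tool for modelling relaxation of Havriliak--Negami
type. Its history and applications are surveyed in \cite{Guide}.

For linear systems with the Caputo derivative, Matignon \cite{Matignon} showed that the
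stability region is the complement of a sector. For the Prabhakar derivative, sufficient
conditions for stability appeared in \cite{Alidousti,Derakhshan}. Garrappa and Kaslik
\cite[Theorem~1]{GK} then found the exact region, under conditions \eqref{eq:range} below:
it contains the open left half-plane and its boundary consists of two explicit conjugate curves.

Their proof, the only one known to us, uses the root locus method. It locates the values of
$\lambda$ which produce imaginary characteristic roots and uses the fact that the resulting
simple curve separates the plane. The number of unstable roots is shown to be finite by the
identity theorem, and locally constant by Rouch\'e's theorem. One side of the curve is then
settled by examining negative $\lambda$, and the other by the implicit function theorem and a
computation of the direction in which a root crosses the imaginary axis.

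Here we prove the same theorem by finding directly the image of the closed right half-plane
under the symbol $F$ of the derivative. In polar coordinates, the equation $|F(s)|=r$ can be
solved for the angle, and one sees that radius and angle increase together along this level
curve in the first quadrant. The argument of $F$ increases with both of them. Each level curve
is therefore mapped onto a circular arc, and the stability region is the complement of the
union of these arcs. Only trigonometry and the basic properties of continuous monotone
functions are needed, and no result of \cite{GK} is assumed.

The theorem, the boundary curve and its parametrization, including identity \eqref{eq:sines}
below, are due to \cite{GK}. The polar form of $s^\alpha-\omega$ is standard in work on the
Havriliak--Negami model (see, e.g., \cite{MG}), and following the argument of a function along
a level curve of its modulus is a classical device (cf.\ \cite[Chapter~III]{Titchmarsh}). Our
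contribution is to show that this device suffices for the whole theorem.

Sections \ref{S:Prelim} and \ref{S:Linear} fix the notation and define the stability region.
The proof is contained in Section \ref{S:Region}, and Section \ref{S:Example} checks the
outcome against a numerical value from \cite{GK}.

\section{Preliminaries on the Prabhakar derivative}\label{S:Prelim}

With $(\gamma)_k=\gamma(\gamma+1)\cdots(\gamma+k-1)$, the Prabhakar kernel is
\[
e^{\gamma}_{\alpha,\beta}(t;\omega)=t^{\beta-1}\sum_{k=0}^{\infty}
\frac{(\gamma)_k\,(\omega t^\alpha)^k}{k!\,\Gamma(\alpha k+\beta)},\qquad t>0 .
\]
As in \cite{GK}, our standing assumption is
\begin{equation}\label{eq:range}
\omega<0,\qquad 0<\alpha\le1,\qquad 0<\alpha\gamma\le\beta\le1 ,
\end{equation}
which makes the kernel completely monotonic \cite{MG}. Its Laplace transform is $1/F(s)$, where
\[
F(s)=s^{\beta-\alpha\gamma}(s^\alpha-\omega)^\gamma .
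\]
All powers take their principal values, and $0^0=1$. Thus $F$ is continuous on
$H=\{s\in\Cset:\Re(s)\ge0\}$, with $F(0)=0$ if $\beta>\alpha\gamma$ and
$F(0)=|\omega|^\gamma$ if $\beta=\alpha\gamma$.

For $\beta<1$ and absolutely continuous $f$, the regularized Prabhakar derivative is
\[
\DP^{\gamma}_{\alpha,\beta,\omega}f(t)=\int_0^t
e^{-\gamma}_{\alpha,1-\beta}(t-\tau;\omega)f'(\tau)\,\du\tau ;
\]
for $\beta=1$ see \cite{Giusti}. Only the function $F$ enters our arguments.

\section{Linear systems and their characteristic equation}\label{S:Linear}

Let $A$ be a square matrix with spectrum $\sigma(A)$. The system
\begin{equation}\label{eq:system}
\DP^{\gamma}_{\alpha,\beta,\omega}\,y(t)=Ay(t)
\end{equation}
has the characteristic equation $\det(F(s)I-A)=0$, whose roots are the solutions of
$F(s)=\lambda$ with $\lambda\in\sigma(A)$. Its \emph{stability region} is defined in
\cite{GK} as
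\begin{equation}\label{eq:S}
S=S^{\gamma}_{\alpha,\beta,\omega}
=\{\lambda\in\Cset: F(s)\ne\lambda\ \text{for all } s\in H\}=\Cset\setminus F(H).
\end{equation}

The main theorem of \cite{GK}, like ours, describes the set \eqref{eq:S}. The equivalence
between $\sigma(A)\subset S$ and asymptotic stability of \eqref{eq:system} is a separate
statement, given without proof in \cite[Proposition~1]{GK}, which we neither use nor prove.
It has to be qualified when $\beta=\alpha\gamma$: then $0\in S$, although for $A=0$ every
constant is a solution.

\section{Stability region by the level curves of the modulus}\label{S:Region}

Put
\[
a=-\omega>0,\qquad p=\frac{\beta}{\alpha}-\gamma\ge0,\qquad
\kappa=\frac{\alpha\pi}{2}\in\Bigl(0,\frac{\pi}{2}\Bigr].
\]
In this notation, the curve $\Psi$ of Garrappa and Kaslik is traced, for $0\le\theta<\kappa$, by
\[
\Lambda(\theta)=R(\theta)\,\eu^{\iu(p\kappa+\gamma\theta)},\qquad
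R(\theta)=\left(\frac{a\sin\theta}{\sin(\kappa-\theta)}\right)^{p}
\left(\frac{a\sin\kappa}{\sin(\kappa-\theta)}\right)^{\gamma}.
\]
We write $\overline{\Psi}$ for its complex conjugate. Both fractions increase with $\theta$,
so $R$ increases continuously and strictly from $R(0)=F(0)$ to $+\infty$. We join
$\overline{\Lambda(\theta)}$ to $\Lambda(\theta)$ by the circular arc
\[
C_\theta=\bigl\{R(\theta)\,\eu^{\iu\psi}:\ |\psi|\le p\kappa+\gamma\theta\bigr\},
\qquad\text{and set}\qquad U=\bigcup_{0\le\theta<\kappa}C_\theta .
\]
These arcs have distinct radii, and $C_0=\{F(0)\}$. They lie in the closed right half-plane,
since $p\kappa+\gamma\theta<(p+\gamma)\kappa=\beta\pi/2\le\pi/2$.

\begin{proposition}\label{prop:image}
Under \eqref{eq:range}, the function $F$ maps $H$ bijectively onto $U$.
\end{proposition}

\begin{proof}
Parametrize the points $s\neq0$ of the closed first quadrant by
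$s^\alpha=\rho\,\eu^{\iu\phi}$, with $\rho>0$ and $0\le\phi\le\kappa$. Then $\cos\phi\ge0$ and
$F(s)=|F(s)|\,\eu^{\iu\Theta}$, where
\begin{align}
|F(s)|&=\rho^{p}\,|\rho\,\eu^{\iu\phi}+a|^{\gamma}
=\rho^{p}\bigl(\rho^2+2a\rho\cos\phi+a^2\bigr)^{\gamma/2},\label{eq:mod}\\
\Theta&=p\phi+\gamma\Arg(\rho\,\eu^{\iu\phi}+a)
=p\phi+\gamma\arctan\frac{\sin\phi}{\cos\phi+a/\rho}.\label{eq:arg}
\end{align}
By \eqref{eq:mod} and the symmetry $F(\bar s)=\overline{F(s)}$, every $s\in H\setminus\{0\}$
has $|F(s)|>F(0)$, that is, $|F(s)|=R(\theta)$ for some $\theta\in(0,\kappa)$. It is therefore
enough to fix $\theta\in(0,\kappa)$, put $r=R(\theta)$, and show that the level set
$\{s\in H:|F(s)|=r\}$ is mapped bijectively onto $C_\theta$.

By \eqref{eq:mod}, the upper half of this level set is given by
\[
\cos\phi=h(\rho),\qquad h(\rho)=\frac{(r\rho^{-p})^{2/\gamma}-a^2-\rho^2}{2a\rho}.
\]
The numerator decreases strictly to $-\infty$, and it is positive for small $\rho$ because
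$r>F(0)$. Hence $h$ decreases continuously and strictly from $+\infty$ to $0$, and is negative
afterwards. For each $\phi\in[0,\kappa]$ there is thus exactly one solution
$\rho(\phi)=h^{-1}(\cos\phi)$, and it is a continuous increasing function of $\phi$.

The last expression in \eqref{eq:arg} is strictly increasing in $\phi$ and nondecreasing in
$\rho$. So along the curve $\rho=\rho(\phi)$ the angle $\Theta$ increases continuously and
strictly, starting from $0$ at $\phi=0$. To find its final value, we use the law of sines in
the form
\begin{equation}\label{eq:sines}
\frac{a\sin\theta}{\sin(\kappa-\theta)}\,\eu^{\iu\kappa}+a
=\frac{a\sin\kappa}{\sin(\kappa-\theta)}\,\eu^{\iu\theta},
\end{equation}
which is checked by clearing denominators and expanding $\sin(\kappa-\theta)$. It shows that at
$\phi=\kappa$, $\rho=a\sin\theta/\sin(\kappa-\theta)$ we have $|F(s)|=R(\theta)=r$ and
$\Theta=p\kappa+\gamma\theta$. This point is therefore the end of the curve, and $\Theta$ takes
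each value in $[0,p\kappa+\gamma\theta]$ exactly once. By conjugation, the part of the level
set below the real axis gives each argument in $[-p\kappa-\gamma\theta,0)$ exactly once.
\end{proof}

The theorem of Garrappa and Kaslik can now be read off.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range}, $S=\Cset\setminus U$. This set is open and connected, it contains
$\Cset_-=\{\lambda\in\Cset:\Re(\lambda)<0\}$, and its boundary is $\Psi\cup\overline{\Psi}$.
In other words, $S$ is the region bounded by $\Psi\cup\overline{\Psi}$ which contains $\Cset_-$.
\end{theorem}

\begin{proof}
By \eqref{eq:S} and Proposition \ref{prop:image}, $S=\Cset\setminus U\supset\Cset_-$. At most
one arc $C_\theta$ is removed from each circle centred at the origin, so every point of $S$
can be rotated, within $S$, into the interval $S\cap(-\infty,0]$. Hence $S$ is connected.

Since $R$ is a homeomorphism of $[0,\kappa)$ onto $[F(0),\infty)$, the set $U$ is closed, and
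its points $R(\theta)\eu^{\iu\psi}$ with $\theta>0$ and $|\psi|<p\kappa+\gamma\theta$ are
interior. Thus $S$ is open and $\partial S\subset\Psi\cup\overline{\Psi}$. Conversely, for
$\theta>0$ the two ends of $C_\theta$ are limits of points of $S$ on the same circle, and
$\Lambda(0)$ is a limit of such ends.
\end{proof}

The proof is complete, and the following two remarks are consequences of it.

\begin{remark}\label{rem:roots}
The further information obtained in \cite{GK} from the root locus method is also recovered.
For $s\in H\setminus\{0\}$ we have $F'(s)\ne0$, because
\[
\frac{sF'(s)}{F(s)}=\alpha p+\frac{\alpha\gamma}{1+as^{-\alpha}}
\]
has positive real part. So for $\lambda\in U\setminus\{F(0)\}$ the unique root of
$F(s)=\lambda$ in $H$ is simple. If $F(0)\notin\sigma(A)$, the characteristic equation
therefore has as many roots in $H$ as $A$ has eigenvalues outside $S$, both counted with
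multiplicity (cf.\ \cite[Remark~2]{GK}). Moreover, near $\Lambda(\theta)$, $\theta>0$, this
root continues as a conformal function of $\lambda$ which carries $\Psi$ into the imaginary
axis. It thus crosses the axis transversally whenever $\lambda$ crosses $\Psi$ transversally
at such a point.
\end{remark}

\begin{remark}\label{rem:test}
For $\lambda\ne0$ let $\theta_\lambda=\max\{0,(|\Arg\lambda|-p\kappa)/\gamma\}$. By definition,
$\lambda\in U$ if and only if $|\lambda|=R(\theta)$ for some $\theta$ with
$\theta_\lambda\le\theta<\kappa$. As $R$ increases to $+\infty$, we obtain the test
\[
\lambda\notin S\quad\Longleftrightarrow\quad
|\Arg\lambda|<\frac{\beta\pi}{2}\ \text{ and }\ |\lambda|\ge R(\theta_\lambda).
\]
It consists of Matignon's angle $\beta\pi/2$ and one explicit bound on the modulus.
\end{remark}

\section{An example}\label{S:Example}

Fix $\alpha,\beta,\gamma$ as in \eqref{eq:range} and $\lambda\neq0$ with
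$p\kappa<|\Arg\lambda|<\beta\pi/2$, and let $\omega<0$ vary. Since $R$ is proportional to
$|\omega|^{\beta/\alpha}$, Remark \ref{rem:test} shows that $\lambda\in S$ exactly when
$\omega<\omega^\star$, where
\[
\omega^\star=-\frac{|\lambda|^{\alpha/\beta}\,\sin(\kappa-\theta_\lambda)}
{(\sin\theta_\lambda)^{1-\alpha\gamma/\beta}\,(\sin\kappa)^{\alpha\gamma/\beta}} .
\]
The linearized Brusselator in \cite[Section~6.2]{GK} has $\alpha=0.9$, $\beta=0.95$,
$\gamma=0.8$ and eigenvalues $\lambda=(3\pm\iu\sqrt{31})/2$. Here $|\lambda|=\sqrt{10}$,
$|\Arg\lambda|\approx1.076580$ and $\theta_\lambda\approx0.894121$, which gives
$\omega^\star\approx-1.58444$. This agrees with the value found there by solving
$\Lambda(\theta)=\lambda$ numerically.

\section{Concluding remarks}

Under conditions \eqref{eq:range}, the symbol of the Prabhakar derivative maps each level
curve of its modulus in the closed right half-plane bijectively onto a circular arc. This fact
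gives both sides of the stability boundary at once, and it takes the place of the root
counting and the transversality analysis in the original proof. The limiting cases
$\alpha=1$, $\beta=1$ and $\beta=\alpha\gamma$ are covered by the same argument.

\end{document}
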